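\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\allowdisplaybreaks

\title{Exact Bayesian Semantics for R\'enyi, Zero-Concentrated and Gaussian Differential Privacy under Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best possible posterior-to-posterior guarantee of R\'enyi, zero-concentrated and Gaussian differential privacy under arbitrary priors. For a true statement with prior probability $\pi$, we find the exact worst-case probability that the use of one respondent's record multiplies its posterior probability by at least $e^\epsilon$. When $\pi\ge e^{-\epsilon}$ the answer is $\frac{1-\pi}{\pi}\cdot\frac{\delta(\epsilon)}{e^\epsilon-1}$, where $\delta(\epsilon)$ is the approximate differential privacy curve. For $\rho$-zCDP and every fixed $\pi$, this improves the bound $e^{-(\epsilon-\rho)^2/(4\rho)}$ of Kifer et al.\ to the sharp order $\epsilon^{-1}e^{-(\epsilon+\rho)^2/(4\rho)}$. We also treat general $f$-differential privacy and apply the results to the 2020 Census redistricting data.
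\end{abstract}

\section{Introduction}\label{sec:intro}

The noisy measurements behind the 2020 Census redistricting data satisfy zero-concentrated differential privacy (zCDP) \cite{zcdp,tda}. To explain what this means for a respondent, Kifer et al.\ \cite{kifer} compare two posterior distributions of an attacker. One is formed in the actual world. The other is formed in a counterfactual world where the respondent's record is replaced by a draw from its conditional distribution given everyone else. Their theorem for arbitrary priors says that, under $\rho$-zCDP and for $\epsilon>\rho$, the ratio of these posteriors at the true record reaches $e^\epsilon$ with probability at most
\begin{equation}\label{eq:old}
e^{-(\epsilon-\rho)^2/(4\rho)}.
\end{equation}
They prove a corresponding bound for R\'enyi differential privacy (RDP). Their stronger results require an attacker who knows all the other records.

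Our goal is to replace \eqref{eq:old} by the exact worst case. Better conversions between privacy definitions, including the optimal ones now available \cite{asoodeh,riess}, are not enough for this. As we show, a bound that uses only $\epsilon$ and $\rho$ can improve \eqref{eq:old} by at most a factor $1+o(1)$ as $\epsilon\to\infty$. However, the priors that make \eqref{eq:old} tight give vanishing probability to the true record. We therefore keep track of one more number, the prior probability $\pi$ of the statement under attack, and leave the rest of the prior unrestricted. Let $\Delta(\epsilon,\pi)$ be the resulting worst-case probability. Our results are the following.

\begin{itemize}
\item \emph{Exact semantics.} For RDP, zCDP and Gaussian differential privacy (GDP), we determine $\Delta(\epsilon,\pi)$ for every $\epsilon>0$ and $\pi\in(0,1)$ (Theorem \ref{thm:main}). For zCDP and fixed $\pi$,
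\[
\Delta(\epsilon,\pi)\sim\frac{1-\pi}{\pi}\cdot\frac{2\rho}{e\,\epsilon}\;e^{-(\epsilon+\rho)^2/(4\rho)}\qquad(\epsilon\to\infty),
\]
which is smaller than \eqref{eq:old} by a factor of order $\epsilon e^{\epsilon}$.
\item \emph{Parameter interpretability.} For the same definitions,
\begin{equation}\label{eq:headline}
\Delta(\epsilon,\pi)\le\frac{1-\pi}{\pi}\cdot\frac{\delta(\epsilon)}{e^\epsilon-1},\qquad\text{with equality if }\pi\ge e^{-\epsilon}.
\end{equation}
This gives an exact Bayesian meaning to the $\delta$ of approximate differential privacy, a parameter that Kifer et al.\ found hard to interpret.
\item \emph{General trade-off functions.} Inequality \eqref{eq:headline} depends on the shape of the R\'enyi and Gaussian trade-off curves and is false in general. For arbitrary $f$-DP it holds, with the same equality case, after a convex envelope is taken (Theorem \ref{thm:general}).
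\item \emph{Per-attribute semantics.} For an attribute with $k$ values, RDP, zCDP and GDP give the bound $(k-1)\delta(\epsilon)/(e^\epsilon-1)$, which does not involve the prior at all (Corollary \ref{cor:attr}).
\end{itemize}

Section \ref{sec:notation} fixes notation and recalls the earlier theorem. Section \ref{sec:regions} describes privacy definitions by planar regions and identifies the shape property that we need. Section \ref{sec:bayes} contains the Bayesian semantics, and Section \ref{sec:per} applies them to the Census. Related work and conclusions follow in Sections \ref{sec:related} and \ref{sec:conc}. Proofs are in the appendices.

\section{Notation}\label{sec:notation}

A dataset $\D$ consists of $n$ records from a countable domain, one per person. Two datasets are \emph{neighbors} if they differ in the record of one person. A mechanism $M$ maps a dataset to a random output $\omega$ in some measurable space. We call the attacker's target Robin, and write $\D^-$ for the records of everyone else. Logarithms are natural, $x_+=\max\{x,0\}$, and $\Phi$ is the standard normal CDF.

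The confidential dataset $\X=(\X^-,R)$, in which $R$ is Robin's record, is drawn from the attacker's prior. The records may be dependent in any way. Following \cite[Section 7]{kifer}, we consider two joint distributions of $(\X,\omega)$.
\begin{itemize}
\item \textbf{Actual world, $P$:} the output is $\omega=M(\X^-,R)$.
\item \textbf{Counterfactual world, $Q$:} the output is $\omega=M(\X^-,R')$, where $R'$ is an independent copy of $R$ conditionally on $\X^-$.
\end{itemize}
The output has the same marginal distribution in both worlds.

A \emph{statement} $S$ is an event determined by $\X$, such as ``$R=r$'' or ``Robin is Hispanic.'' Its two posterior probabilities are $P(S\mid\omega)$ and $Q(S\mid\omega)$.

\begin{definition}[Worst-case breach probability]
For $\epsilon>0$, an output is an \emph{$\epsilon$-breach} for $S$ if it lies in
\[
B_\epsilon=\{\omega: P(S\mid\omega)\ge e^\epsilon Q(S\mid\omega)\}.
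\]
Given a privacy definition with fixed parameters and $\pi\in(0,1)$, let $\Delta(\epsilon,\pi)$ be the supremum of $P(\omega\in B_\epsilon\mid S)$. The supremum is over all dataset sizes and record domains, all mechanisms satisfying the definition, all priors, and all statements with $P(S)=\pi$.
\end{definition}

The result that we improve reads as follows in this notation.

\begin{theorem}[{\cite[Theorem 7.5]{kifer}}]\label{thm:old}
Let $S=\{R=r\}$ have positive probability under an arbitrary prior. If $M$ satisfies $(\alpha,\gamma)$-RDP, then $P(\omega\in B_\epsilon\mid S)\le e^{(\alpha-1)(\gamma-\epsilon)}$. If $M$ satisfies $\rho$-zCDP and $\epsilon>\rho$, then $P(\omega\in B_\epsilon\mid S)\le e^{-(\epsilon-\rho)^2/(4\rho)}$.
\end{theorem}

\section{Major Variants of Differential Privacy and Their Regions}\label{sec:regions}

Every definition that we consider restricts the probabilities $(p,q)$ that two neighbors can give to a set of outputs. This is the familiar hypothesis testing description of privacy \cite{kairouz,balle,gaussdp,riess}.

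\begin{definition}[Privacy region]
A \emph{privacy region} is a closed convex set $K\subseteq[0,1]^2$ that strictly contains the diagonal and is invariant under $(p,q)\mapsto(q,p)$ and $(p,q)\mapsto(1-p,1-q)$. A mechanism is \emph{$K$-private} if
\[
\big(\Pr[M(\D_1)\in B],\ \Pr[M(\D_2)\in B]\big)\in K
\]
for all neighbors $\D_1,\D_2$ and measurable $B$. A privacy definition \emph{has region $K$} if every mechanism that satisfies it is $K$-private, and every $K$-private mechanism with outputs in $\{0,1\}$ satisfies it.
\end{definition}

The standard variants have regions in this sense.
\begin{itemize}
\item \emph{$f$-DP} \cite{gaussdp} requires every test between neighbors with level $q$ to have power at most $1-f(q)$. Its region is cut out by $p\le1-f(q)$ and the symmetric images of this constraint. We exclude the trivial case $f(q)=1-q$. The choice $1-f(q)=\Phi(\Phi^{-1}(q)+\mu)$, with $\mu>0$, gives $\mu$-GDP. The constraint $p\le e^\epsilon q+\delta$ gives $(\epsilon,\delta)$-DP.
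\item \emph{$(\alpha,\gamma)$-RDP} \cite{rdp}, for $\alpha>1$, bounds the order-$\alpha$ R\'enyi divergence between outputs on neighbors by $\gamma$. Let
\[
F_\alpha(p,q)=p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha},
\]
which is convex and lower semicontinuous under the usual boundary conventions. By data processing, the region is $\{\max(F_\alpha(p,q),F_\alpha(q,p))\le e^{(\alpha-1)\gamma}\}$. A family of RDP constraints with $\inf\gamma>0$ has the intersection of these regions. In particular, \emph{$\rho$-zCDP} \cite{zcdp}, for $\rho>0$, is the family $\{(\alpha,\rho\alpha):\alpha>1\}$.
\end{itemize}

We attach three quantities to a region:
\[
g(q)=\max\{p:(p,q)\in K\},\qquad \delta(\epsilon)=\max_{(p,q)\in K}(p-e^\epsilon q),\qquad p^*=\max\{p:(p,1-p)\in K\}.
\]
The \emph{power function} $g$ is continuous, concave and nondecreasing, and $g(q)>q$ on $(0,1)$. The pair $(p,q)$ lies in $K$ whenever $q\le p\le g(q)$. The number $\delta(\epsilon)$ is the smallest $\delta$ for which the definition implies $(\epsilon,\delta)$-DP. Finally, $K$ is invariant under the \emph{mirror map} $(p,q)\mapsto(1-q,1-p)$, which preserves $p-q$. By convexity, $p-q$ is therefore maximized over $K$ at $(p^*,q^*)$, where $q^*=1-p^*<1/2$.

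Convexity of $K$ will not suffice for our main theorem. We need a form of convexity that holds after taking square roots.

\begin{definition}[Regular region]
A privacy region is \emph{regular} if $t\mapsto\sqrt{g(t^2)-t^2}$ is concave on $[0,1]$.
\end{definition}

\begin{theorem}\label{thm:regular}
The regions of $\mu$-GDP, of $\rho$-zCDP, and of every family of RDP constraints with $\inf\gamma>0$ are regular.
\end{theorem}

\section{Exact Posterior-to-Posterior Semantics}\label{sec:bayes}

Throughout this section, we fix a privacy definition with region $K$, a threshold $\epsilon>0$ and a prior probability $\pi\in(0,1)$.

\subsection{From Priors to Configurations}

Fix a set $B$ of outputs. Each possible value of $\X^-$ matters only through four numbers. These are the prior masses $u$ and $v$ with which it occurs together with $S$ and with its complement, and the probabilities $p$ and $q$ of $B$ in those two cases.

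\begin{definition}[Configuration]
A \emph{configuration} is a countable family of \emph{cells} $(u_j,v_j,p_j,q_j)$ with $u_j,v_j\ge0$, $\sum_ju_j=\pi$, $\sum_jv_j=1-\pi$ and $(p_j,q_j)\in K$. Cells of zero mass are ignored. Put
\[
G=\sum_ju_jp_j,\qquad H=\sum_j\frac{u_jv_j}{u_j+v_j}(p_j-q_j).
\]
The configuration is \emph{breaching} if $H\ge(1-e^{-\epsilon})G$.
\end{definition}

Here $G$ represents $P(S,\omega\in B)$ and $G-H$ represents $Q(S,\omega\in B)$. The next theorem says that this summary loses nothing.

\begin{theorem}\label{thm:config}
$\Delta(\epsilon,\pi)$ is the supremum of $G/\pi$ over breaching configurations. It suffices to use finite configurations with $p_j\ge q_j$ for all $j$. The value $\Delta(\epsilon,\pi)$ is approached by mechanisms with one output bit, binary records and $S=\{R=1\}$.
\end{theorem}

\subsection{Semantics of RDP, zCDP and GDP}

The difficulty in evaluating this supremum is that the breaching constraint is not convex. A cell with a very large posterior ratio can compensate for other cells with smaller ratios. For regular regions, the next lemma shows that this gives the attacker no advantage, because all informative cells can be merged into one.

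\begin{lemma}[Merging]\label{lem:merge}
Let $K$ be regular, and consider a finite configuration with $p_j\ge q_j$ and $H>0$. Then there are $u\in(0,\pi]$ and $(p,q)\in K$ with
\[
up\le G,\qquad u(1-p)\le\pi-G,\qquad \frac{u(1-\pi)}{u+1-\pi}\,(p-q)\ge H.
\]
\end{lemma}

We can now state the main result. The prior enters only through
\[
\kappa=(e^\epsilon-1)\frac{\pi}{1-\pi}.
\]

\begin{theorem}\label{thm:main}
Let $K$ be regular, as it is for RDP, zCDP and GDP.
\begin{itemize}
\item[(a)] $\Delta(\epsilon,\pi)$ is the supremum of those $x\in[0,1)$ for which some $(p,q)\in K$ satisfies
\begin{equation}\label{eq:main}
p-e^\epsilon q\ \ge\ \kappa x+(e^\epsilon-1)\frac{(x-p)_+}{1-x}.
\end{equation}
\item[(b)] Let $\Delta_0=\max_{(p,q)\in K}\min\{p,\ (p-e^\epsilon q)/\kappa\}$. Then $\Delta(\epsilon,\pi)\ge\Delta_0$. Equality holds if $\Delta_0<p^*$, and in particular if $\Delta_0\le1/2$.
\item[(c)] $\Delta(\epsilon,\pi)\le\delta(\epsilon)/\kappa$, with equality if $\pi\ge e^{-\epsilon}$.
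\end{itemize}
\end{theorem}

Part (b) connects the two versions of $\delta$ discussed in \cite{kifer}. As $\pi\to0$, the value $\Delta_0$ tends to $\sup\{p:(p,q)\in K,\ p>e^\epsilon q\}$, the $\delta$ of probabilistically-bounded differential privacy. Once $\pi$ reaches $e^{-\epsilon}$, it is the $\delta$ of approximate differential privacy divided by $\kappa$.

\begin{example}[Gaussian differential privacy]
The curve $\delta(\epsilon)$ of $\mu$-GDP is known \cite{gaussdp}. For $\pi\ge e^{-\epsilon}$ it gives
\[
\Delta(\epsilon,\pi)=\frac{1-\pi}{\pi(e^\epsilon-1)}\left[\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big)\right].
\]
\end{example}

When $\pi>e^{-\epsilon}$, an attacker who knows all other records never obtains a breach, since that attacker has $Q(S\mid\omega)=\pi$. The worst attacker knows less, and hesitates between two values of $\X^-$. The first makes $S$ certain and the second makes it unlikely. A breaching output rules out the first value, which lowers the counterfactual posterior and leaves room for Robin's own record to matter.

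For RDP and zCDP, Theorem \ref{thm:main} yields explicit bounds that can be compared directly with Theorem \ref{thm:old}.

\begin{corollary}\label{cor:explicit}
Let $c_\alpha=\frac1\alpha(1-\frac1\alpha)^{\alpha-1}$.
\begin{itemize}
\item[(a)] Under $(\alpha,\gamma)$-RDP, $\Delta(\epsilon,\pi)\le e^{(\alpha-1)(\gamma-\epsilon)}\min\{1,c_\alpha/\kappa\}$.
\item[(b)] Under $\rho$-zCDP, for $\epsilon>\rho$ and $\alpha=(\epsilon+\rho)/(2\rho)$,
\[
\Delta(\epsilon,\pi)\le\frac{1-\pi}{\pi}\cdot\frac{c_\alpha}{1-e^{-\epsilon}}\;e^{-(\epsilon+\rho)^2/(4\rho)}.
\]
\item[(c)] Under $\rho$-zCDP, as $\epsilon\to\infty$ with $\rho$ and $\pi$ fixed,
\[
\Delta(\epsilon,\pi)\sim\frac{1-\pi}{\pi}\cdot\frac{2\rho}{e\,\epsilon}\;e^{-(\epsilon+\rho)^2/(4\rho)},
\qquad
\sup_{\pi'\in(0,1)}\Delta(\epsilon,\pi')\sim e^{-(\epsilon-\rho)^2/(4\rho)}.
\]
\end{itemize}
\end{corollary}

Thus the bound in (b) is asymptotically exact, including its constant. The second relation in (c) shows that an asymptotic improvement of Theorem \ref{thm:old} has to depend on the prior.

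\begin{remark}[Sequences of releases]
Suppose that $\omega=(\omega_1,\omega_2,\dots)$ is released in stages and that the whole sequence satisfies the privacy definition. Then $\Delta(\epsilon,\pi)$ also bounds the probability, given $S$, that a breach occurs at \emph{some} stage. Indeed, the upper bound in Theorem \ref{thm:config} is proved for every set $B$ with $P(S,\omega\in B)\ge e^\epsilon Q(S,\omega\in B)$. The event that the first breach occurs at stage $t$ has this property, and so does the disjoint union of these events.
\end{remark}

\subsection{Semantics of Arbitrary Trade-off Functions}

Without regularity, the attacker can profit from using several informative cells. A convex envelope measures the gain. Define $\psi:(0,1]\to[0,\infty]$ by $\psi(1)=0$ and
\[
\psi(e^{-s})=\frac{e^s-1}{\delta(s)}\quad(s>0),\qquad\text{that is,}\qquad\psi(y)=\frac{1-y}{\max_{(p,q)\in K}(yp-q)}.
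\]
Let $\Psi(z)$ be the infimum of $\sum_i\lambda_i\psi(y_i)$ over finite convex combinations with $\sum_i\lambda_iy_i\le z$. This is the largest convex nonincreasing function below $\psi$.

\begin{theorem}\label{thm:general}
For every privacy region,
\[
\Delta(\epsilon,\pi)\le\frac{1-\pi}{\pi}\cdot\frac{1}{\Psi(e^{-\epsilon})},\qquad\text{with equality if }\pi\ge e^{-\epsilon}.
\]
\end{theorem}

\begin{example}[Regularity cannot be dropped]
Consider $(\epsilon,\delta)$-DP at a single point, with $0<\delta<1$ and $\sqrt\delta<e^\epsilon-1$. Put $z=e^{-\epsilon}$ and $\eta=z\sqrt\delta$. The region contains $(\delta,0)$, so $\psi(z/2)\le2/(z\delta)$. It also contains $(p^*,q^*)$ with $zp^*\ge q^*$, so $\psi(z+\eta)\le2/\eta$. The combination of $z/2$ and $z+\eta$ with mean $z$ puts weight at most $2\eta/z$ on $z/2$. Hence $\Psi(z)\le6/(z\sqrt\delta)$, and for $\pi\ge z$,
\[
\Delta(\epsilon,\pi)\ge\frac{1-\pi}{\pi}\cdot\frac{e^{-\epsilon}\sqrt\delta}{6}.
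\]
For small $\delta$ this exceeds the right side of \eqref{eq:headline}. The Bayesian meaning of $\delta(\epsilon)$ is therefore a property of the whole curve.
\end{example}

\section{Per-attribute Semantics and the 2020 Census}\label{sec:per}

An agency may not wish to specify $\pi$. For an attribute with a limited number of values, it does not have to.

\begin{corollary}\label{cor:attr}
Let $M$ satisfy a privacy definition with a regular region, and consider an attribute of Robin's record with $k$ possible values. Under any prior, the probability of an $\epsilon$-breach for the true value of the attribute is at most
\[
\frac{(k-1)\,\delta(\epsilon)}{e^\epsilon-1}.
\]
For $k=2$, the worst case is at least $1-e^{-\epsilon}$ times this bound.
\end{corollary}

The probability here is over the true value as well as the output. In the redistricting data, ethnicity and voting age have $k=2$, race has $k=63$, and the noisy measurements satisfy zCDP with $\rho=2.63$ \cite{tda,kifer}. Table \ref{tab:census} evaluates Corollaries \ref{cor:explicit}(b) and \ref{cor:attr}, the latter with the estimate \eqref{eq:cks} for $\delta(\epsilon)$. Only zCDP is used, so the entries apply to the discrete Gaussian noise that was deployed. As in \cite{kifer}, the invariants are not accounted for.

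\begin{table}[h]
\centering
\begin{tabular}{|c||c||c|c|c||c|}\hline
$\epsilon$ & Theorem \ref{thm:old} & $\pi=0.01$ & $\pi=0.1$ & $\pi=0.5$, or $k=2$ & $k=63$\\\hline
4 & $0.84$ & $0.82$ & $0.074$ & $8.3\times10^{-3}$ & $0.51$\\
6 & $0.34$ & $0.028$ & $2.6\times10^{-3}$ & $2.9\times10^{-4}$ & $0.018$\\
8 & $0.065$ & $5.3\times10^{-4}$ & $4.9\times10^{-5}$ & $5.4\times10^{-6}$ & $3.4\times10^{-4}$\\
10 & $5.8\times10^{-3}$ & $5.1\times10^{-6}$ & $4.6\times10^{-7}$ & $5.1\times10^{-8}$ & $3.2\times10^{-6}$\\\hline
\end{tabular}
\caption{Upper bounds on the probability of an $\epsilon$-breach at $\rho=2.63$, rounded up.}\label{tab:census}
\end{table}

These numbers should not be credited to the noise alone. The factors $1/\kappa$ and $(k-1)/(e^\epsilon-1)$ are present even for a mechanism with no privacy guarantee, whose region $[0,1]^2$ is regular and has $\delta(\epsilon)=1$. The contribution of the privacy guarantee is the factor $\delta(\epsilon)$.

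\section{Related Work}\label{sec:related}

Kasiviswanathan and Smith \cite{ks} formalized posterior-to-posterior comparisons, building on ideas of Dwork and McSherry. They bound the total variation distance between the posteriors under approximate differential privacy. They also explain why, outside pure differential privacy, the data must be assumed to follow the attacker's prior. The resampling counterfactual and the ratio studied here are due to Kifer et al.\ \cite{kifer}, whose work is the closest to ours. The exponent $(\epsilon+\rho)^2/(4\rho)$ appears in their Theorem 7.3. That theorem assumes that all other records are known, and it bounds the unconditional probability of a breach.

Other Bayesian interpretations mostly compare the posterior with the prior. Kazan and Reiter \cite{kazanreiter} give prior-dependent bounds under pure differential privacy. Kazan et al.\ \cite{kazan} and S{\o}rensen et al.\ \cite{sorensen} treat approximate differential privacy for an attacker who knows all other records. It has been observed for other measures of disclosure that, with correlated records, a less informed attacker can be the more dangerous one \cite{nfl,yang}.

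The description of RDP by pairs of Bernoulli distributions comes from Balle et al.\ \cite{balle} and Asoodeh et al.\ \cite{asoodeh}. Riess et al.\ \cite{riess} showed that it gives the optimal conversion to $f$-DP, and Chen et al.\ \cite{chen} found the optimal conversion from zCDP to GDP. These conversions do not involve a prior. The estimate \eqref{eq:cks} is from \cite{balle,cks}. The extension step in the proof of Theorem \ref{thm:config} imitates McShane's formula for Lipschitz functions. A similar extension of binary mechanisms appears in \cite{doliveira}.

\section{Conclusions}\label{sec:conc}

We determined the worst-case posterior-to-posterior breach probability of RDP, zCDP and GDP for every threshold and every prior probability of the statement. The proof rests on the concavity of their power functions in square-root coordinates, which reduces an arbitrary correlated prior to two cells.

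Some questions remain. For irregular regions and $\pi<e^{-\epsilon}$, we have an upper bound and the variational formula of Theorem \ref{thm:config}, but no closed form. Our values are also worst cases over all mechanisms that satisfy a definition, so a particular mechanism, such as the TopDown Algorithm, may do better.

\clearpage
\appendix

\section{Proofs from Section \ref{sec:regions}}

We begin with a sufficient condition for regularity, and a comparison of the two directions of the R\'enyi constraint.

\begin{lemma}\label{lem:root}
If $s(t)=\sqrt{g(t^2)}$ is concave on $[0,\sqrt{q^*}]$, then $K$ is regular.
\end{lemma}
\begin{proof}
Let $h(t)=\sqrt{g(t^2)-t^2}$. On $[0,\sqrt{q^*}]$, it is the geometric mean of the nonnegative concave functions $s(t)-t$ and $s(t)+t$, so it is concave. On $[q^*,1]$, the function $g(q)-q$ is concave and nonincreasing. Hence $g(t^2)-t^2$, and with it $h$, is concave on $[\sqrt{q^*},1]$. The two pieces meet at a maximum of $h$, so $h$ is concave on $[0,1]$.
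\end{proof}

\begin{lemma}\label{lem:forward}
If $\alpha>1$, $0<q<p$ and $p+q\le1$, then $F_\alpha(p,q)\ge F_\alpha(q,p)$.
\end{lemma}
\begin{proof}
Let $a=\frac12\log\frac pq$ and $b=\frac12\log\frac{1-q}{1-p}$. Then $a\ge b>0$, because $p(1-p)\ge q(1-q)$. Also
\[
p-q=2\sqrt{pq}\,\sinh a=2\sqrt{(1-p)(1-q)}\,\sinh b.
\]
With $c=2\alpha-1>1$, this gives
\begin{align*}
F_\alpha(p,q)-F_\alpha(q,p)&=2\sqrt{pq}\,\sinh(ca)-2\sqrt{(1-p)(1-q)}\,\sinh(cb)\\
&=(p-q)\left[\frac{\sinh(ca)}{\sinh a}-\frac{\sinh(cb)}{\sinh b}\right].
\end{align*}
The function $\sinh(cy)/\sinh y$ increases on $y>0$, since $y\coth y$ does.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
We verify the condition of Lemma \ref{lem:root}. Where $g$ is differentiable, $s'(t)=g'(q)\sqrt{q/g(q)}$ with $q=t^2$, and we must show that this quantity is nonincreasing.

\emph{GDP.} With $x=\Phi^{-1}(q)$ we have $g'(q)=e^{-\mu x-\mu^2/2}$. Let $m=\Phi'/\Phi$. Then
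\[
\frac{d}{dx}\log s'=-\mu+\tfrac12\big(m(x)-m(x+\mu)\big).
\]
The number $1+m'(x)$ is the variance of a standard normal variable conditioned to be at most $x$. So $m'\ge-1$, and the derivative above is at most $-\mu/2$.

\emph{One R\'enyi constraint, in one direction.} Let $g_\alpha(q)=\max\{p:F_\alpha(p,q)\le e^{(\alpha-1)\gamma}\}$. We claim that $\sqrt{g_\alpha(t^2)}$ is concave on $[0,1]$. The function $g_\alpha$ is continuous and nondecreasing, and it equals $1$ for $q\ge e^{-\gamma}$. It therefore suffices to treat $0<q<e^{-\gamma}$. There, $p=g_\alpha(q)$ is the root of $F_\alpha(p,q)=e^{(\alpha-1)\gamma}$ in $(q,1)$. Put
\[
L=\frac pq,\qquad b=\frac{1-p}{1-q},\qquad\tau=\frac bL\in(0,1).
\]
We have $\partial_pF_\alpha=\alpha L^{\alpha-1}(1-\tau^{\alpha-1})>0$, so $g_\alpha$ is smooth. Differentiating the equation once and twice gives
\begin{align*}
\partial_pF_\alpha\cdot g_\alpha'&=(\alpha-1)L^\alpha(1-\tau^\alpha),\\
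-\partial_pF_\alpha\cdot g_\alpha''&=\alpha(\alpha-1)\left[\frac{L^{\alpha-2}(g_\alpha'-L)^2}{q}+\frac{b^{\alpha-2}(g_\alpha'-b)^2}{1-q}\right].
\end{align*}
Thus $g_\alpha'=L\sigma$, where $\sigma=\frac{(\alpha-1)(1-\tau^\alpha)}{\alpha(1-\tau^{\alpha-1})}$. Dropping the second term in the bracket, we obtain
\[
\frac{d}{dq}\log\Big(g_\alpha'\sqrt{q/g_\alpha}\Big)=\frac{g_\alpha''}{g_\alpha'}+\frac{1-\sigma}{2q}\le-\frac{\alpha(1-\sigma)^2}{q(1-\tau^\alpha)}+\frac{1-\sigma}{2q}.
\]
The right side is nonpositive if $2\alpha(1-\sigma)\ge1-\tau^\alpha$. After multiplication by $1-\tau^{\alpha-1}$, this condition reads $E(\tau)\ge0$, where
\[
E(\tau)=2\alpha(1-\tau^{\alpha-1})-2(\alpha-1)(1-\tau^\alpha)-(1-\tau^\alpha)(1-\tau^{\alpha-1}).
\]
Now $E(1)=0$, and Bernoulli's inequality gives
\[
E'(\tau)=(2\alpha-1)\,\tau^{\alpha-2}\big[1-\tau^\alpha-\alpha(1-\tau)\big]\le0.
\]
So $E\ge0$ on $(0,1)$, which proves the claim.

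\emph{A family of constraints, in both directions.} Let $g_+\ge g$ be the infimum of the functions $g_\alpha$ over the family. Then $\sqrt{g_+(t^2)}$ is concave, as an infimum of concave functions. For $0<q<q^*$ we have $g(q)\le g(q^*)=1-q^*<1-q$. If $g_+(q)>g(q)$, choose $p$ with $g(q)<p\le\min\{g_+(q),1-q\}$. The pair $(p,q)$ meets all constraints on $F_\alpha(p,q)$, and by Lemma \ref{lem:forward} it also meets those on $F_\alpha(q,p)$. So it lies in $K$, contradicting $p>g(q)$. Hence $g=g_+$ on $(0,q^*)$. By continuity of $g$, Lemma \ref{lem:root} applies.
\end{proof}

\section{Proofs from Section \ref{sec:bayes}}

In this appendix, $z=e^{-\epsilon}$. We will use the identity
\begin{equation}\label{eq:GH}
G-H=\sum_ju_j\,\frac{u_jp_j+v_jq_j}{u_j+v_j},
\end{equation}
and the fact that a configuration is breaching exactly when $G-H\le zG$.

\begin{proof}[Proof of Theorem \ref{thm:config}]
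\emph{Every attack gives a configuration.} Fix a prior, a mechanism and a statement, and let $B=B_\epsilon$. Integrating the inequality that defines $B_\epsilon$ against the common distribution of $\omega$ gives
\begin{equation}\label{eq:B}
P(S,\omega\in B)\ge e^\epsilon Q(S,\omega\in B).
\end{equation}
This is the only property of $B$ that we use. List the values $\D_j^-$ of $\X^-$ that have positive probability, and let
\begin{align*}
u_j&=P(\X^-=\D_j^-,S), & p_j&=P(\omega\in B\mid\X^-=\D_j^-,S),\\
v_j&=P(\X^-=\D_j^-,S^c), & q_j&=P(\omega\in B\mid\X^-=\D_j^-,S^c).
\end{align*}
If one of $p_j,q_j$ is undefined, set it equal to the other. Otherwise $(p_j,q_j)$ is an average of pairs $(\Pr[M(\D_j^-,r)\in B],\Pr[M(\D_j^-,r')\in B])$, each of which lies in $K$. In both cases $(p_j,q_j)\in K$.

Clearly $P(S,\omega\in B)=G$. Under $Q$ and given $\X^-=\D_j^-$, the output is independent of $S$ and falls in $B$ with probability $(u_jp_j+v_jq_j)/(u_j+v_j)$. By \eqref{eq:GH}, $Q(S,\omega\in B)=G-H$. So \eqref{eq:B} says that the configuration is breaching, and $P(\omega\in B\mid S)=G/\pi$.

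\emph{Simplifying a configuration.} Take a breaching configuration with $G>0$, so that $H>0$. We modify it in four steps.
\begin{enumerate}
\item Replace each $q_j$ by $\min\{p_j,q_j\}$. This keeps $G$ and does not decrease $H$.
\item For $c<1$ close to $1$, replace each $u_j$ by $cu_j$ and add the cell $((1-c)\pi,0,0,0)$. This multiplies $G$ by $c$. It multiplies $H$ by more than $c$, because $\frac{cuv}{cu+v}>c\frac{uv}{u+v}$ for $u,v>0$. Now $H>(1-z)G$.
\item For large $m$, replace all cells beyond the $m$th by one cell with their total masses and $p=q=0$.
\item Move each $(p_j,q_j)$ slightly toward $(\frac12,\frac12)$.
\end{enumerate}
The last two steps change $G$ and $H$ by arbitrarily little. We obtain a finite configuration with $0<q_j\le p_j<1$ and $H>(1-z)G$, whose $G$ is as close to the original as we wish.

\emph{Every such configuration gives an attack.} Use binary records. Besides Robin, take one group of $\ell$ people for each cell. In $\D_j^-$, let the members of group $j$ have record $1$ and all others record $0$. Give prior mass $u_j$ to $(\D_j^-,1)$ and $v_j$ to $(\D_j^-,0)$, and let $S=\{R=1\}$. Call these datasets \emph{anchors}, and set $a(\D_j^-,1)=p_j$ and $a(\D_j^-,0)=q_j$. On an arbitrary dataset $\D$, let $M$ output $1$ with probability
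\[
\varphi(\D)=\min_{\text{anchors }A}g^{\circ d(\D,A)}\big(a(A)\big),
\]
and $0$ otherwise. Here $d$ is the Hamming distance and $g^{\circ i}$ is the $i$th iterate of $g$.

Since $g$ is nondecreasing and $g(y)\ge y$, any two neighbors satisfy $\varphi(\D_1)\le g(\varphi(\D_2))$ and $\varphi(\D_2)\le g(\varphi(\D_1))$. Hence $M$ is $K$-private. It has one output bit, so it satisfies the privacy definition.

Next, $\varphi=a$ on the anchors when $\ell$ is large. Within a cell, we have $g(q_j)\ge p_j$ and $g(p_j)\ge q_j$. Anchors of different cells are at distance at least $2\ell$. For $y\in(0,1)$ the iterates $g^{\circ i}(y)$ increase to $1$, because $g$ is continuous and has no fixed point in $(0,1)$. So for large $\ell$ the minimum at each anchor is attained by that anchor.

By the computation in the first part, $P(S,\omega=1)=G$ and $Q(S,\omega=1)=G-H<zG$. The output $1$ is therefore an $\epsilon$-breach, and its probability given $S$ is $G/\pi$.
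\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:merge}]
Let $d_j=p_j-q_j$, $\theta_j=u_j/(u_j+v_j)$ and $w_j=u_j(1-\theta_j)=v_j\theta_j$. All sums below run over the cells with $w_jd_j>0$, so that $H=\sum w_jd_j$. Define
\[
N=\sum w_j\sqrt{d_j},\qquad\lambda_j=\frac{w_j\sqrt{d_j}}{N},\qquad U=\sum w_jd_j(1-\theta_j),\qquad V=\sum w_jd_j\theta_j.
\]
Put $u=N^2/U$, $v=N^2/V$ and $d=(\sum\lambda_j\sqrt{d_j})^2=H^2/N^2$. Since $U+V=H$,
\begin{equation}\label{eq:mergedH}
\frac{uv}{u+v}\,d=H.
\end{equation}

For any numbers $c_j\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
u\Big(\sum\lambda_j\sqrt{c_j}\Big)^2=\frac1U\Big(\sum w_j\sqrt{d_jc_j}\Big)^2\le\sum\frac{w_jc_j}{1-\theta_j}=\sum u_jc_j.
\end{equation}
Taking $c_j=1$ shows that $u\le\pi$. In the same way, $v\le\sum w_j/\theta_j\le1-\pi$. In view of \eqref{eq:mergedH}, it remains to find $p$ with $(p,p-d)\in K$ in the interval
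\[
I=\Big[\,1-\frac{\pi-G}{u},\ \frac Gu\,\Big],
\]
which is nonempty because $u\le\pi$.

Let $q'=(\sum\lambda_j\sqrt{q_j})^2$. Regularity and Jensen's inequality give
\[
\sqrt d\le\sum\lambda_j\sqrt{g(q_j)-q_j}\le\sqrt{g(q')-q'}.
\]
So $p'=q'+d$ satisfies $(p',p'-d)\in K$. The triangle inequality for the vectors $(\sqrt{q_j},\sqrt{d_j})$ gives $\sqrt{p'}\le\sum\lambda_j\sqrt{p_j}$. By \eqref{eq:cs}, $up'\le G$.

Now apply the same Jensen step to the mirrored points $(1-q_j,1-p_j)$, which have the same differences $d_j$, and mirror the result back. This gives $(p'',p''-d)\in K$ with $1-p''=(\sum\lambda_j\sqrt{1-p_j})^2$. By \eqref{eq:cs}, $u(1-p'')\le\pi-G$.

Thus $p'$ is at most the right endpoint of $I$, and $p''$ is at least the left endpoint. Some $p$ between $p'$ and $p''$ therefore lies in $I$, and $(p,p-d)\in K$ by convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
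Call $x\in[0,1)$ \emph{feasible} if \eqref{eq:main} holds for some $(p,q)\in K$. The value $0$ is feasible. The right side of \eqref{eq:main} increases with $x$, so the feasible values form an interval. Let
\[
m=\max\Big\{p,\ \frac{(1-p)x}{1-x}\Big\}=p+\frac{(x-p)_+}{1-x}.
\]
Adding $(e^\epsilon-1)p$ to both sides of \eqref{eq:main} and dividing by $e^\epsilon$ turns it into
\begin{equation}\label{eq:main2}
p-q\ge(1-z)\Big(m+\frac{\pi x}{1-\pi}\Big).
\end{equation}

(a) Take a finite breaching configuration with $p_j\ge q_j$ and $x=G/\pi>0$. Multiplying all $p_j$ and $q_j$ by a constant just below $1$ keeps it breaching, so we may assume $x<1$. Let $u,p,q$ be given by Lemma \ref{lem:merge}. Its first two inequalities say that $G/u\ge m$. The third gives
\[
p-q\ge(1-z)\,G\Big(\frac1u+\frac1{1-\pi}\Big),
\]
and \eqref{eq:main2} follows. So $x$ is feasible.

Conversely, let $x\in(0,1)$ and $(p,q)\in K$ satisfy \eqref{eq:main2}. Put $u=\pi x/m$, which is at most $\pi$ since $m\ge x$. We have $up\le\pi x$ and $u(1-p)\le\pi(1-x)$. Hence there is a $t\in[0,1]$ with $up+(\pi-u)t=\pi x$. The two cells
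\[
(u,\ 1-\pi,\ p,\ q)\qquad\text{and}\qquad(\pi-u,\ 0,\ t,\ t)
\]
form a configuration with $G=\pi x$, and \eqref{eq:main2} says that it is breaching. Theorem \ref{thm:config} now gives (a).

(b) Every $x\in[0,1)$ with $x\le\min\{p,(p-e^\epsilon q)/\kappa\}$ for some $(p,q)\in K$ is feasible. So $\Delta(\epsilon,\pi)\ge\Delta_0$.

Next, let $x\le p^*$ be feasible, with witness $(p,q)$. If $p\ge x$, then $x\le\Delta_0$ directly. If $p<x$, the segment from $(p,q)$ to $(p^*,q^*)$ contains a point $(x,q')\in K$, and $x-q'\ge p-q$. By \eqref{eq:main},
\[
x-e^\epsilon q'\ge p-e^\epsilon q-(e^\epsilon-1)(x-p)\ge\kappa x,
\]
so again $x\le\Delta_0$. Therefore $\min\{\Delta(\epsilon,\pi),p^*\}\le\Delta_0$, which proves (b).

(c) By \eqref{eq:main}, every feasible $x$ has $\kappa x\le\delta(\epsilon)$. If $\pi\ge e^{-\epsilon}$, then $\kappa\ge1$ and $(p-e^\epsilon q)/\kappa\le p$ on $K$. In that case $\Delta_0=\delta(\epsilon)/\kappa$, and (b) gives the matching lower bound.
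\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
Let $(p,q)$ lie in the $(\alpha,\gamma)$-RDP region, with $p>0$ and $y=e^\epsilon q/p\le1$. From $p^\alpha q^{1-\alpha}\le e^{(\alpha-1)\gamma}$ we get $p\le e^{(\alpha-1)(\gamma-\epsilon)}y^{\alpha-1}$. Since $p-e^\epsilon q=p(1-y)$ and $y^{\alpha-1}(1-y)\le c_\alpha$, we recover the known estimate \cite{balle,cks}
\begin{equation}\label{eq:cks}
\delta(\epsilon)\le c_\alpha\,e^{(\alpha-1)(\gamma-\epsilon)}.
\end{equation}
Theorem \ref{thm:main}(c) then gives the term $c_\alpha/\kappa$ in (a). The term $1$ follows from Theorem \ref{thm:old} and the last sentence of Theorem \ref{thm:config}. For (b), take $\gamma=\rho\alpha$ with $\alpha=(\epsilon+\rho)/(2\rho)$, and use $(\epsilon-\rho)^2/(4\rho)+\epsilon=(\epsilon+\rho)^2/(4\rho)$.

For (c), let $\eta\in(0,1]$, and put
\[
s=\epsilon+\eta,\qquad p=(1-1/\epsilon)\,e^{-(s-\rho)^2/(4\rho)},\qquad q=e^{-s}p.
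\]
We claim that $(p,q)$ lies in the zCDP region for all large $\epsilon$, uniformly in $\eta$. By Lemma \ref{lem:forward}, only $F_\alpha(p,q)$ has to be checked. With $\nu=\alpha-1$ we have $F_\alpha(p,q)\le pe^{\nu s}+1-p$, so it suffices that
\[
p(e^{\nu s}-1)\le e^{\rho\nu(\nu+1)}-1\qquad\text{for all }\nu>0.
\]
If $\nu\le\sqrt\epsilon$, the left side is at most $p\nu s\,e^{s\sqrt\epsilon}$, which is at most $\rho\nu$ for large $\epsilon$. If $\nu\ge\sqrt\epsilon$, the inequality $\nu s-\rho\nu(\nu+1)\le(s-\rho)^2/(4\rho)$ bounds the left side by $(1-1/\epsilon)e^{\rho\nu(\nu+1)}$. This is enough as soon as $e^{\rho\epsilon}\ge\epsilon$. The claim follows.

Taking $\eta=2\rho/\epsilon$ gives
\[
\delta(\epsilon)\ge p(1-e^{-\eta})\sim\frac{2\rho}{e\,\epsilon}\,e^{-(\epsilon-\rho)^2/(4\rho)}.
\]
This matches \eqref{eq:cks}, because $c_\alpha\sim1/(e\alpha)$. For large $\epsilon$ we have $\pi\ge e^{-\epsilon}$, so Theorem \ref{thm:main}(c) gives the first relation.

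Taking $\eta=\epsilon^{-2}$ gives $p\sim e^{-(\epsilon-\rho)^2/(4\rho)}$ and $p>e^\epsilon q$. By Theorem \ref{thm:main}(b), $\Delta(\epsilon,\pi')\ge p$ when $\pi'$ is small enough. Together with (a), this gives the second relation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Upper bound.} Take a finite breaching configuration with $p_j\ge q_j$ and $G>0$. For the cells with $u_jp_j>0$, define
\[
\lambda_j=\frac{u_jp_j}{G},\qquad y_j=\frac{u_jp_j+v_jq_j}{(u_j+v_j)p_j}\in(0,1].
\]
By \eqref{eq:GH}, $\sum\lambda_jy_j=(G-H)/G\le z$. The definition of $y_j$ is equivalent to
\begin{equation}\label{eq:cell}
v_j(y_jp_j-q_j)=u_jp_j(1-y_j).
\end{equation}
Hence $v_j\ge G\lambda_j\psi(y_j)$. Summing gives $1-\pi\ge G\,\Psi(z)$, and Theorem \ref{thm:config} gives the bound.

\emph{Equality.} Suppose that $\pi\ge z$. We may assume $\Psi(z)<\infty$, since otherwise the bound is $0$. Take distinct points $y_j$ and positive weights $\lambda_j$ summing to $1$, with $\sum\lambda_jy_j\le z$ and $T=\sum\lambda_j\psi(y_j)<\infty$. Since $\psi(y)\ge1-y$, we have $T\ge1-z>0$.

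If $y_j<1$, let $(p_j,q_j)$ maximize $y_jp-q$ over $K$. The maximum is positive, so $p_j>0$. If $y_j=1$, let $p_j=q_j=1$. Put
\[
G=\frac{1-\pi}{T},\qquad u_j=\frac{G\lambda_j}{p_j},\qquad v_j=G\lambda_j\psi(y_j).
\]
Then $\sum u_jp_j=G$, $\sum v_j=1-\pi$, and \eqref{eq:cell} holds. It follows that $G-H=G\sum\lambda_jy_j\le zG$, and that $u_j\le y_j(u_j+v_j)$.

It remains to check that $W=\sum u_j$ is at most $\pi$. Adding the optimality inequalities for two indices gives $(y_i-y_j)(p_i-p_j)\ge0$, and this also holds when one of the points is $1$. So $1/p_j$ and $1/y_j$ are similarly ordered. By Chebyshev's sum inequality and Jensen's inequality,
\[
W+1-\pi\ge\sum\frac{u_j}{y_j}=G\sum\frac{\lambda_j}{p_jy_j}\ge W\sum\frac{\lambda_j}{y_j}\ge\frac Wz\ge\frac W\pi.
\]
Thus $W\le\pi$. Adding the cell $(\pi-W,0,0,0)$ produces a breaching configuration with $G=(1-\pi)/T$. Letting $T$ decrease to $\Psi(z)$ completes the proof.
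\end{proof}

\section{Proofs from Section \ref{sec:per}}

\begin{proof}[Proof of Corollary \ref{cor:attr}]
Let $\pi_1,\dots,\pi_k$ be the prior probabilities of the values. A value with $\pi_i=0$ is almost surely false. A value with $\pi_i=1$ has posterior ratio $1$ and is never breached. For every other value, Theorem \ref{thm:main}(c) bounds the probability that it is true and breached by $(1-\pi_i)\delta(\epsilon)/(e^\epsilon-1)$. The upper bound follows from $\sum_i(1-\pi_i)=k-1$.

For $k=2$, take $\pi_1=e^{-\epsilon}$. By Theorems \ref{thm:config} and \ref{thm:main}(c), the probability that the first value is true and breached can be made arbitrarily close to $(1-e^{-\epsilon})\delta(\epsilon)/(e^\epsilon-1)$.
\end{proof}

\end{document}
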